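\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[colorlinks]{hyperref}
\algrenewcommand\algorithmicrequire{\textbf{Input:}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\newtheorem{problem}{Problem}
\newtheorem*{restated}{Theorem 1}

\newcommand{\bv}[1]{\mathbf{#1}}
\newcommand{\A}{\bv{A}}
\newcommand{\B}{\bv{B}}
\newcommand{\bC}{\bv{C}}
\newcommand{\Ah}{\hat{\bv{A}}}
\newcommand{\Bt}{\tilde{\bv{B}}}
\newcommand{\bPi}{\boldsymbol{\Pi}}
\newcommand{\bOm}{\boldsymbol{\Omega}}
\newcommand{\bPsi}{\boldsymbol{\Psi}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\fro}[1]{\|#1\|_{\mathsf{F}}}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\tr}{tr}

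\title{Structured Matrix Learning by Low-Rank Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Amsel et al.\ proved that $\tilde O(\sqrt{\log|\F|}/\epsilon^2)$ matrix-vector products with an unknown matrix $\A$ and its transpose suffice to find a $(3+\epsilon)$-optimal approximation to $\A$ in any finite family $\F$. Their proof uses an adaptive elimination procedure inside a search for the optimal error.

We give a proof that takes under a page, given two standard sketching bounds. It rests on one observation: the member of $\F$ that best fits $O(\sqrt{\log|\F|})$ random products may be a poor approximation, but a correction of rank $O(\sqrt{\log|\F|})$ makes it a good one. We compute this correction by randomized low-rank approximation and then return the nearest member of $\F$.

The argument removes the log-log factors from the original bound and uses only non-adaptive queries, which answers a question of Amsel et al. Changing the last step gives a $(1+\epsilon)$ approximation with $O(\sqrt{\log|\F|}/\epsilon)$ non-adaptive queries.
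\end{abstract}

\section{Introduction}
Why should about $\sqrt{\log N}$ matrix-vector products be enough to choose among $N$ matrices, when a union bound asks for $\log N$? We give a short answer. Throughout, $\A\in\R^{n\times n}$ is an unknown matrix that we can access only through \emph{matvec queries}
\[
\bv{x}\mapsto \A\bv{x} \qquad\text{and}\qquad \bv{x}\mapsto \A^\T\bv{x}.
\]
The cost of an algorithm is its number of queries. The algorithm is \emph{non-adaptive} if it fixes all query vectors before seeing any answer.

\subsection{Matrix Approximation}
A common task in this model is to replace $\A$ by an explicit matrix with useful structure, such as low rank \cite{HMT11}, sparsity \cite{MR26}, or a butterfly factorization \cite{PBC26}. Amsel, Avi, Chen, Duman Keles, Hegde, Musco, Musco, and Persson \cite{AAC26} studied the version in which the admissible matrices form an arbitrary finite set.

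\begin{problem}\label{prob}
Let $\F\subset\R^{n\times n}$ be a known, finite, nonempty family, and write $\OPT=\min_{\B\in\F}\fro{\A-\B}$. Given $\gamma\ge1$ and matvec access to $\A$, output $\Bt\in\F$ with $\fro{\A-\Bt}\le\gamma\cdot\OPT$.
\end{problem}

Estimating the error of every candidate from one random sketch solves Problem~\ref{prob} for constant $\gamma>1$ with $O(\log|\F|)$ queries. The main theorem of \cite{AAC26} is a nearly quadratic improvement. It achieves $\gamma=3+\epsilon$ with probability $1-\delta$ using
\begin{equation}\label{eq:old}
O\!\left(\frac{\sqrt{\log|\F|}}{\epsilon^2}\cdot\log\frac{\log|\F|}{\delta\epsilon}\cdot\log\frac{\log|\F|}{\epsilon}\right)
\end{equation}
adaptive queries. The same paper proves an $\Omega(\sqrt{\log|\F|})$ lower bound for constant $\gamma$, and asks whether adaptivity is needed.

\subsection{Our Contributions}
\noindent\textbf{Upper Bound.} In Section~\ref{sec:finite} we give a new proof of the main theorem of \cite{AAC26}, in the following stronger form.

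\begin{theorem}[Finite Family Approximation]\label{thm:main}
For all $\epsilon,\delta\in(0,1)$, Problem~\ref{prob} can be solved with $\gamma=3+\epsilon$ and probability at least $1-\delta$ using
\[
O\!\left(\frac{\sqrt{\log|\F|}+\log(2/\delta)}{\epsilon^2}\right)
\]
non-adaptive matvec queries.
\end{theorem}

This improves on \eqref{eq:old}, and for fixed $\epsilon$ and $\delta$ it matches the lower bound up to a constant. The algorithm has three steps. It \emph{fits} a candidate $\B_0\in\F$ to a small sketch of $\A$, \emph{corrects} it by adding a low-rank approximation of $\A-\B_0$, and \emph{rounds} the sum to $\F$.

For comparison, the original proof shrinks a set of candidates over $\sqrt{\log|\F|}$ rounds. In each round it samples representatives and uses a left sketch to decide whether to issue or to simulate the next right queries. Because that sketch is reused, the analysis takes a union bound over all execution paths. The procedure also needs an estimate of $\OPT$, which requires two further algorithms. None of these components appears here. Our proof consists of one deterministic lemma about singular values, a union bound over $\F$, and the triangle inequality. The two sketching facts it uses each concern a single fixed matrix.

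\smallskip\noindent\textbf{Beyond the Factor of Three.} An update to the arXiv version of \cite{AAC26} reports that language models can bootstrap the constant-factor theorem to $\gamma=1+\epsilon$, and links to one such proof \cite{Note26}. In our algorithm the factor $3$ comes only from rounding. In Section~\ref{sec:eps} we replace that step and obtain the following result, which is not needed for Theorem~\ref{thm:main}.

\begin{theorem}[$(1+\epsilon)$ Approximation]\label{thm:eps}
For all $\epsilon,\delta\in(0,1)$, Problem~\ref{prob} can be solved with $\gamma=1+\epsilon$ and probability at least $1-\delta$ using $O\big(\sqrt{\log(2|\F|/\delta)}/\epsilon+\log(2/\delta)\big)$ non-adaptive matvec queries.
\end{theorem}

Credit for the factor $1+\epsilon$, and for reaching it from a constant-factor solution, belongs to \cite{Note26}. We know that note only from its description in \cite{AAC26}, so Section~\ref{sec:eps} may overlap with it.

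\subsection{Additional Related Work}
\noindent\textbf{The Three Steps.} Each step is familiar on its own. Fitting is the one-sided baseline of \cite[Section 2.1]{AAC26}, run with a quadratically smaller sketch. The correction is the two-sided sketching method of \cite{CW09,TYUC17}, also called generalized Nystr\"om approximation. Rounding an intermediate approximation into the target class is a standard device; see \cite[Remark 4.1]{PBC26} for a recent use. As far as we know, what is new is the observation that the undersized fit is accurate up to a low-rank term.

\smallskip\noindent\textbf{Trace and Norm Estimation.} The idea of handling large singular values by low-rank approximation and the flat remainder by a random sketch underlies Hutch++ \cite{MMMW21} and its non-adaptive relatives \cite{JPWZ21,CHMP26}. We borrow it in both proofs. Separating the largest coefficients of a random sum from the rest is a much older idea \cite{MS90}, and sketches that estimate the distance to rank $k$ are studied in \cite{LLW24}. Unlike a norm estimator, the proof of Theorem~\ref{thm:main} needs low-rank approximation to succeed on just one of the matrices $\A-\B$. That step therefore stays outside the union bound over $\F$.

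\subsection{Notation}
We write $\fro{\cdot}$ and $\|\cdot\|_2$ for the Frobenius and spectral norms, $\langle\bv{X},\bv{Y}\rangle=\tr(\bv{X}^\T\bv{Y})$, and $\bv{X}^+$ for the pseudoinverse. The singular values of $\bC\in\R^{n\times n}$ are $\sigma_1(\bC)\ge\sigma_2(\bC)\ge\cdots$, with $\sigma_i(\bC)=0$ for $i>n$, and $[\bC]_k$ is a best approximation of rank at most $k$. A \emph{Gaussian sketch of width $m$} is an $n\times m$ matrix with independent $\mathcal{N}(0,1/m)$ entries. We fix $\B^*\in\F$ with $\fro{\A-\B^*}=\OPT$. Logarithms are natural.

\section{Finite Family Matrix Approximation}\label{sec:finite}
We state the two sketching facts in Section~\ref{sec:tools} and prove Theorem~\ref{thm:main} in Section~\ref{sec:correct}.

\subsection{Sketching a Single Matrix}\label{sec:tools}
The first fact says that a sketch preserves the Frobenius norm more reliably when the spectrum is flat. It is the Chernoff bound for a weighted sum of squared Gaussians. The constants below follow from \cite[Theorem 5 and Remark 8]{CK22}, applied to $\bC^\T\bC$.

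\begin{fact}[Norm Sketching]\label{fact:norm}
Let $\eta\in(0,1)$ and $r\ge1$, and let $\bC\in\R^{n\times n}$ satisfy $\fro{\bC}^2\ge r\|\bC\|_2^2$. If $\bPi$ is a Gaussian sketch of width $m$, then with probability at least $1-2e^{-\eta^2mr/8}$,
\[
(1-\eta)\fro{\bC}\le\fro{\bC\bPi}\le(1+\eta)\fro{\bC}.
\]
\end{fact}

Every matrix satisfies the hypothesis with $r=1$. The second fact is the usual guarantee for low-rank approximation from two sketches \cite{CW09,TYUC17}.

\begin{fact}[Low-Rank Approximation]\label{fact:lra}
For $\eta\in(0,1)$ and an integer $k\ge1$, there is a randomized algorithm that makes $O(k/\eta^2)$ matvec queries to $\bC\in\R^{n\times n}$, with query vectors that do not depend on $\bC$, and returns $\bv{X}$ such that, with probability at least $1-4e^{-k}$,
\[
\fro{\bC-\bv{X}}\le(1+\eta)\fro{\bC-[\bC]_k}
\qquad\text{and}\qquad
\|\bC-\bv{X}\|_2\le4\sigma_{k+1}(\bC)+\frac{\fro{\bC-[\bC]_k}}{\sqrt k}.
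\]
\end{fact}

Published versions differ in their treatment of the failure probability, so Appendix~\ref{app} derives this form. The spectral bound is used only in Section~\ref{sec:eps}. A reader who wants only the original, adaptive theorem can skip the appendix and use the randomized SVD with oversampling $\Theta(k/\eta^2)$ \cite[Theorem 10.7]{HMT11}.

\subsection{Quadratic Improvement via Low-Rank Correction}\label{sec:correct}
\subsubsection{Proof Overview}
Take $k\approx\sqrt{\log|\F|}$ and a sketch $\bPi$ of width $O(k)$. For a general residual $\A-\B$, Fact~\ref{fact:norm} has failure probability about $e^{-k}$, which is too large for a union bound over $\F$. Now lower the top $k$ singular values of the residual to the level of the $k$th. The result satisfies the hypothesis of Fact~\ref{fact:norm} with $r=k$, so the failure probability drops to about $e^{-k^2}$ and the union bound goes through. Lowering singular values can only shrink the sketch. Hence every candidate that fits the sketch well has a small residual outside $k$ directions, and Fact~\ref{fact:lra} recovers what is missing with $O(k)$ more queries.

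\subsubsection{Formal Analysis}
Fix an integer $k\ge1$. For a matrix with singular value decomposition $\bC=\sum_i\sigma_i\bv{u}_i\bv{v}_i^\T$, define its \emph{flattening}
\[
\bC^\flat=\sum_i\min(\sigma_i,\sigma_k)\,\bv{u}_i\bv{v}_i^\T .
\]

\begin{lemma}[Flattening]\label{lem:flat}
For every $\bC\in\R^{n\times n}$ and every $\bPi$ with $n$ rows,
\[
\text{(a) } \fro{\bC^\flat}^2\ge k\|\bC^\flat\|_2^2,\qquad
\text{(b) } \fro{\bC-[\bC]_k}\le\fro{\bC^\flat},\qquad
\text{(c) } \fro{\bC^\flat\bPi}\le\fro{\bC\bPi}.
\]
\end{lemma}
\begin{proof}
We have $\|\bC^\flat\|_2=\sigma_k$ and $\fro{\bC^\flat}^2=k\sigma_k^2+\fro{\bC-[\bC]_k}^2$, which give (a) and (b). For (c), flattening does not increase any term of $\fro{\bC\bPi}^2=\sum_i\sigma_i^2\|\bPi^\T\bv{v}_i\|_2^2$.
\end{proof}

\begin{algorithm}[H]
\caption{Fit, Correct, Round}\label{alg:main}
\begin{algorithmic}[1]
\Require Finite family $\F$, integer $k\ge1$, accuracy $\eta\in(0,1/8]$.
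\State Draw a Gaussian sketch $\bPi$ of width $\lceil8k/\eta^2\rceil$. Let $\B_0\in\argmin_{\B\in\F}\fro{\A\bPi-\B\bPi}$.
\State Apply Fact~\ref{fact:lra} to $\bC=\A-\B_0$, with fresh randomness, to get $\bv{X}$. Let $\Ah=\B_0+\bv{X}$.
\State \Return $\Bt\in\argmin_{\B\in\F}\fro{\Ah-\B}$.
\end{algorithmic}
\end{algorithm}

The statement in the introduction follows from the next one by taking $\eta=\epsilon/8$ and the smallest allowed $k$.

\begin{restated}[Detailed Form]
Let $\delta\in(0,1)$ and $k\ge\sqrt{\log|\F|}+\log(8/\delta)$. Algorithm~\ref{alg:main} makes $O(k/\eta^2)$ non-adaptive matvec queries, and $\fro{\A-\Bt}\le(3+8\eta)\,\OPT$ with probability at least $1-\delta$.
\end{restated}

\begin{proof}
\textbf{Fit.} Apply Fact~\ref{fact:norm} with $r=k$ to each of the fixed matrices $(\A-\B)^\flat$, as Lemma~\ref{lem:flat}(a) allows, and with $r=1$ to $\A-\B^*$. Since $k^2\ge\log(8|\F|/\delta)$, the total failure probability is at most $2|\F|e^{-k^2}+2e^{-k}\le\delta/2$. Assume that none of these bounds fails. They cover every $\B\in\F$, including $\B_0$, so $\bC=\A-\B_0$ satisfies
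\begin{equation}\label{eq:fit}
(1-\eta)\fro{\bC^\flat}\le\fro{\bC^\flat\bPi}\le\fro{\bC\bPi}\le\fro{(\A-\B^*)\bPi}\le(1+\eta)\,\OPT.
\end{equation}
The second inequality is Lemma~\ref{lem:flat}(c), and the third is the choice of $\B_0$.

\smallskip\noindent\textbf{Correct.} Condition on $\bPi$, which fixes $\bC$. Fact~\ref{fact:lra} fails with probability at most $4e^{-k}\le\delta/2$. If it does not fail, then Lemma~\ref{lem:flat}(b), \eqref{eq:fit}, and $\eta\le1/8$ give
\begin{equation}\label{eq:correct}
\fro{\A-\Ah}=\fro{\bC-\bv{X}}\le(1+\eta)\fro{\bC^\flat}\le\frac{(1+\eta)^2}{1-\eta}\,\OPT\le(1+4\eta)\,\OPT.
\end{equation}

\smallskip\noindent\textbf{Round.} Since $\fro{\Ah-\Bt}\le\fro{\Ah-\B^*}$, the triangle inequality gives
\[
\fro{\A-\Bt}\le\fro{\A-\Ah}+\fro{\Ah-\B^*}\le2\fro{\A-\Ah}+\OPT\le(3+8\eta)\,\OPT.
\]

\smallskip\noindent\textbf{Query Complexity.} Lines 1 and 2 each use $O(k/\eta^2)$ queries, and line 3 uses none. The query vectors of line 2 do not depend on $\B_0$. We can therefore send them to $\A$ and $\A^\T$ at the start, and subtract their products with $\B_0$ and $\B_0^\T$ afterwards.
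\end{proof}

\section{Improving the Approximation Factor}\label{sec:eps}
We now prove Theorem~\ref{thm:eps}. Write $\bv{R}=\A-\Ah$ and $\bv{D}_{\B}=\B-\Ah$, so that
\begin{equation}\label{eq:expand}
\fro{\A-\B}^2=\fro{\bv{R}}^2+\fro{\bv{D}_{\B}}^2-2\langle\bv{R},\bv{D}_{\B}\rangle.
\end{equation}
The first term is the same for all candidates and the second is known. Algorithm~\ref{alg:main} ignores the third, and we will estimate it instead. Because $\bv{R}$ has small spectral norm, the few large singular values of $\bv{D}_{\B}$ contribute little to the inner product and can be dropped. What remains is an inner product of two matrices with small spectral norm. We estimate it using the following bound \cite[equation (7)]{CK22}.

\begin{fact}[Trace Estimation]\label{fact:trace}
Let $\bv{M}\in\R^{n\times n}$, let $t>0$, and let $\bv{G}$ be a Gaussian sketch of width $k$. With probability at least $1-2e^{-t}$,
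\[
|\tr(\bv{G}^\T\bv{M}\bv{G})-\tr(\bv{M})|\le2\fro{\bv{M}}\sqrt{t/k}+2\|\bv{M}\|_2\,t/k.
\]
\end{fact}

The cited bound is for symmetric $\bv{M}$. Passing to $(\bv{M}+\bv{M}^\T)/2$ preserves both traces and increases neither norm, so it holds in general.

\begin{algorithm}[H]
\caption{Rounding with an Estimated Cross Term}\label{alg:eps}
\begin{algorithmic}[1]
\Require Finite family $\F$, parameters $\epsilon,\delta\in(0,1)$.
\State Set $\alpha=\epsilon/175$, $t=\log(4|\F|/\delta)$, and $k=\lceil\sqrt t/\alpha+\log(16/\delta)\rceil$.
\State Compute $\Ah$ as in Algorithm~\ref{alg:main}, with this $k$ and $\eta=1/8$.
\State Draw a fresh Gaussian sketch $\bv{G}$ of width $k$ and compute $\bv{R}\bv{G}=\A\bv{G}-\Ah\bv{G}$.
\State For each $\B\in\F$, form $\bv{S}_{\B}$ from $\bv{D}_{\B}$ by zeroing all singular values above $\fro{\bv{D}_{\B}}/(\alpha\sqrt k)$.
\State \Return $\Bt\in\argmin_{\B\in\F}\big(\fro{\bv{D}_{\B}}^2-2\langle\bv{R}\bv{G},\bv{S}_{\B}\bv{G}\rangle\big)$.
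\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:eps}]
Algorithm~\ref{alg:eps} makes $O(k)$ non-adaptive queries, which is the claimed number.

\smallskip\noindent\textbf{The Residual.} By the proof of Theorem~\ref{thm:main} with $\delta/2$ in place of $\delta$, with probability at least $1-\delta/2$ we have \eqref{eq:fit}, \eqref{eq:correct}, and both conclusions of Fact~\ref{fact:lra} for $\bv{R}=\bC-\bv{X}$. Lemma~\ref{lem:flat}(a) gives $\sigma_{k+1}(\bC)\le\|\bC^\flat\|_2\le\fro{\bC^\flat}/\sqrt k$. Together with Lemma~\ref{lem:flat}(b), these bounds yield
\begin{equation}\label{eq:res}
\fro{\bv{R}}\le\frac32\,\OPT
\qquad\text{and}\qquad
\|\bv{R}\|_2\le\frac{5\fro{\bC^\flat}}{\sqrt k}\le\frac{7\,\OPT}{\sqrt k}.
\end{equation}
Fix any $\Ah$ satisfying \eqref{eq:res}. The sketch $\bv{G}$ is independent of it.

\smallskip\noindent\textbf{The Cross Term.} Fix $\B\in\F$, drop the subscripts, and let $\rho=7\,\OPT\,\fro{\bv{D}}$. The singular values of $\bv{D}$ above any threshold $\theta>0$ sum to at most $\fro{\bv{D}}^2/\theta$. Hence the singular values of $\bv{D}-\bv{S}$ sum to at most $\alpha\sqrt k\fro{\bv{D}}$. By the duality of the spectral and nuclear norms,
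\[
|\langle\bv{R},\bv{D}-\bv{S}\rangle|\le\|\bv{R}\|_2\cdot\alpha\sqrt k\fro{\bv{D}}\le\alpha\rho.
\]
The matrix $\bv{M}=\bv{R}^\T\bv{S}$ has $\fro{\bv{M}}\le\|\bv{R}\|_2\fro{\bv{S}}\le\rho/\sqrt k$ and $\|\bv{M}\|_2\le\|\bv{R}\|_2\|\bv{S}\|_2\le\rho/(\alpha k)$. Since $t\le\alpha^2k^2$, Fact~\ref{fact:trace} gives
\[
|\langle\bv{R}\bv{G},\bv{S}\bv{G}\rangle-\langle\bv{R},\bv{S}\rangle|\le\frac{2\rho\sqrt t}{k}+\frac{2\rho t}{\alpha k^2}\le4\alpha\rho,
\]
except with probability $2e^{-t}=\delta/(2|\F|)$. So with probability at least $1-\delta/2$, every $\B\in\F$ satisfies
\begin{equation}\label{eq:cross}
|\langle\bv{R}\bv{G},\bv{S}_{\B}\bv{G}\rangle-\langle\bv{R},\bv{D}_{\B}\rangle|
\le35\alpha\,\OPT\,\fro{\bv{D}_{\B}}
\le35\alpha\,\OPT\Big(\fro{\A-\B}+\frac32\,\OPT\Big).
\end{equation}

\smallskip\noindent\textbf{Accuracy.} Let $z=\fro{\A-\Bt}\ge\OPT$. The objective in line 5 is no larger at $\Bt$ than at $\B^*$. Applying \eqref{eq:expand} and \eqref{eq:cross} to both matrices,
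\[
z^2-\OPT^2\le70\alpha\,\OPT\,(z+4\,\OPT)\le175\alpha\,\OPT\,(z+\OPT)=\epsilon\,\OPT\,(z+\OPT).
\]
If $z=0$ we are done. Otherwise, dividing by $z+\OPT$ gives $z\le(1+\epsilon)\,\OPT$. The total failure probability is at most $\delta$.
\end{proof}

\section{Open Problems}
The covering arguments in \cite[Section 3]{AAC26} use the finite-family theorem as a black box, so either of our theorems can be substituted there. Two questions from that paper about $q$-dimensional linear families are not settled by this substitution. One is whether $\tilde O(\sqrt q)$ queries give a purely relative guarantee, without the additive error of a cover. The other is whether such a query bound is attainable in polynomial time. Algorithm~\ref{alg:main} is a natural candidate for both, since for a linear family its first and last lines are least-squares problems. What we have not proved is a version of \eqref{eq:fit} that holds over a whole subspace.

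\appendix
\section{Low-Rank Approximation from Two Sketches}\label{app}
We derive Fact~\ref{fact:lra} by the standard argument of \cite{HMT11,TYUC17}. Call a matrix \emph{standard Gaussian} if its entries are independent $\mathcal{N}(0,1)$. Let $\bv{E}$ be fixed, let $\bv{H}\in\R^{n\times d}$ and $\bv{K}\in\R^{d\times\ell}$ be standard Gaussian with $d\le\ell$, and let $u>0$. Each of the following fails with probability at most $e^{-u^2/2}$:
\begin{equation}\label{eq:gauss}
\fro{\bv{E}\bv{H}}\le(\sqrt d+u)\fro{\bv{E}},\quad
\|\bv{E}\bv{H}\|_2\le\fro{\bv{E}}+(\sqrt d+u)\|\bv{E}\|_2,\quad
\sigma_d(\bv{K})\ge\sqrt\ell-\sqrt d-u.
\end{equation}
The first two follow from \cite[Propositions 10.1 and 10.3]{HMT11}, as both norms are $\|\bv{E}\|_2$-Lipschitz in $\bv{H}$. The third is \cite[Theorem II.13]{DS01}.

\begin{lemma}[Sketched Projection]\label{lem:proj}
Fix $\bC\in\R^{n\times n}$, $\eta\in(0,1)$, $s\ge1$, and $\bv{V}\in\R^{n\times d}$ with $d\le s$ orthonormal columns. Let $\bOm\in\R^{n\times\ell}$ be standard Gaussian with $\ell\ge25s/\eta$. Put $\bv{E}=\bC(\bv{I}-\bv{V}\bv{V}^\T)$ and $\bv{Y}=\bC\bOm(\bv{V}^\T\bOm)^+\bv{V}^\T$. With probability at least $1-3e^{-s}$,
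\[
\fro{\bC-\bv{Y}}\le\sqrt{1+\eta}\,\fro{\bv{E}}
\qquad\text{and}\qquad
\|\bC-\bv{Y}\|_2\le2\|\bv{E}\|_2+0.4\,\fro{\bv{E}}/\sqrt s.
\]
\end{lemma}
\begin{proof}
If $d=0$ then $\bC-\bv{Y}=\bv{E}$, so assume $d\ge1$. The matrix $\bv{K}=\bv{V}^\T\bOm$ is standard Gaussian, and it is independent of $\bv{E}\bOm$ because $\bv{E}\bv{V}=\bv{0}$. Almost surely $\bv{K}\bv{K}^+=\bv{I}$, and so
\[
\bC-\bv{Y}=\bv{E}-\bv{N}\bv{V}^\T,\qquad\text{where }\bv{N}=\bv{E}\bOm\bv{K}^+.
\]
Let $\bv{W}\in\R^{\ell\times d}$ hold the right singular vectors of $\bv{K}$. In either norm, $\|\bv{N}\|\le\|\bv{E}\bOm\bv{W}\|/\sigma_d(\bv{K})$. Given $\bv{K}$, the matrix $\bv{E}\bOm\bv{W}$ is distributed as $\bv{E}\bv{H}$. Apply \eqref{eq:gauss} with $u=\sqrt{2s}$, so that $\sqrt d+u\le2.5\sqrt s$. With probability at least $1-3e^{-s}$ we get $\sigma_d(\bv{K})\ge2.5\sqrt{s/\eta}$ and
\[
\fro{\bv{N}}\le\sqrt\eta\,\fro{\bv{E}},\qquad \|\bv{N}\|_2\le\|\bv{E}\|_2+0.4\,\fro{\bv{E}}/\sqrt s.
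\]
The Frobenius bound follows because $\langle\bv{E},\bv{N}\bv{V}^\T\rangle=0$, and the spectral bound follows from the triangle inequality.
\end{proof}

\begin{proof}[Proof of Fact~\ref{fact:lra}]
Draw independent standard Gaussian matrices $\bOm$ and $\bPsi$ with $\ell=\lceil25k/\eta\rceil$ and $\lceil25\ell/\eta\rceil$ columns. Query $\bC\bOm$ and $\bC^\T\bPsi$, at a cost of $O(k/\eta^2)$ matvecs. Let $\bv{Q}$ be an orthonormal basis for the range of $\bC\bOm$, and return
\[
\bv{X}=\bv{Q}(\bPsi^\T\bv{Q})^+\bPsi^\T\bC.
\]
Write $a=\sigma_{k+1}(\bC)$ and $f=\fro{\bC-[\bC]_k}$. Apply Lemma~\ref{lem:proj} with $s=k$ and with $\bv{V}$ the top $\min(k,n)$ right singular vectors of $\bC$. The columns of the resulting $\bv{Y}$ lie in the range of $\bv{Q}$. Hence $\bv{Z}=(\bv{I}-\bv{Q}\bv{Q}^\T)\bC$ equals $(\bv{I}-\bv{Q}\bv{Q}^\T)(\bC-\bv{Y})$, and
\[
\fro{\bv{Z}}\le\sqrt{1+\eta}\,f,\qquad \|\bv{Z}\|_2\le2a+0.4f/\sqrt k.
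\]
Now condition on $\bOm$ and apply the lemma to $\bC^\T$, with $\bv{V}=\bv{Q}$, $s=\ell$, and the sketch $\bPsi$. This time $\bv{E}=\bv{Z}^\T$ and $\bv{Y}=\bv{X}^\T$. Since $\ell\ge25k$,
\[
\fro{\bC-\bv{X}}\le(1+\eta)f,\qquad
\|\bC-\bv{X}\|_2\le4a+\frac{0.8f}{\sqrt k}+\frac{0.4\sqrt2\,f}{5\sqrt k}\le4a+\frac{f}{\sqrt k}.
\]
The total failure probability is at most $3e^{-k}+3e^{-\ell}\le4e^{-k}$.
\end{proof}

\end{document}
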